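# Performative Natural Policy Gradient: The Optimal Bias, and Optimality beyond Regulariser Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed policy can change the rewards and transitions of the environment in which it acts. For smooth performative MDPs, Basu et al. (2025) show that policy gradient reaches suboptimality $\epsilon+O(\mathsf{Cov}/(1-\gamma)^2)$ in a number of iterations that is polynomial in the state–action space and in a coverage coefficient $\mathsf{Cov}$. We determine how small this bias can be made and when it can be removed. First, a natural policy gradient with look-ahead attains a coverage-free bias in $\tilde O(\log|\mathcal A|/((1-\gamma)^3\epsilon))$ deployments. A smaller bias requires exponentially many deployments, and even its leading constant is optimal when performativity is weak. Second, with entropy regularisation and state coverage, the bias can be removed at every regularisation strength. The cost is governed by one ratio $\kappa$ of performativity to regularisation. For $\kappa\le1$ the last iterate converges linearly, under a condition that is weaker than the known one by a factor of order at least $|\mathcal S|$. For $\kappa>1$, a branching variant uses $(1/\epsilon)^{\tilde O(\kappa)}$ deployments, and $(1/\epsilon)^{\Omega(\kappa)}$ are necessary once $\kappa$ exceeds an absolute constant.

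## 1 Introduction

Reinforcement Learning (RL) usually treats the environment as fixed while the policy is optimised. This fails when users, markets or other agents react to the deployed policy. Perdomo et al. (2020) named this effect *performativity*, and Mandal et al. (2023) formalised it for RL. A policy is *performatively stable* if it is optimal in the environment that it induces. It is *performatively optimal* if no other policy earns more once the environment has reacted to each of them.

**Example 1 (A market that reacts to lending).** A lender serves $k$ customer segments of weight $D$ each, and approves segment $i$ with probability $\frac12+x_i$. The rest of the market reacts to the average $\bar x$ and contributes a return $c\bar x^2$. An entropy bonus of strength $\lambda$ contributes $-2\lambda D\|x\|_2^2$ to second order. If $c>2\lambda Dk$, the uniform policy has zero gradient but is not optimal. Exact gradient ascent started there never moves.

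Two earlier works address optimality in performative RL. Basu et al. (2025, Theorem 3) analyse the Performative Policy Gradient (PePG) algorithm. With or without regularisation, their guarantee has an additive bias $O(\mathsf{Cov}/(1-\gamma)^2)$, which they suggest may be inherent. Chen and Huang (2025) obtain unbiased convergence when the regulariser dominates the reaction of the environment. Their condition needs $\lambda$ to be at least $|\mathcal S|^3$ times the reward sensitivity. Two questions remain.

> 1. *What is the smallest bias that an efficient algorithm can guarantee?*
> 2. *How much regularisation removes the bias, and what does optimality cost with less?*

**Our contributions** answer both questions for tabular problems with exact feedback, which is the setting of the convergence theorem of Basu et al.

**I. The Optimal Bias.** We introduce the Performative Natural Policy Gradient (PeNPG). With look-ahead, its unregularised bias is
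$$B=\frac{L_r}{1-\gamma}+\frac{\gamma L_PR_{\max}}{(1-\gamma)^2},$$
where $L_r$ and $L_P$ are the sensitivities of rewards and transitions (Theorem 1). Coverage disappears from both the bias and the rate, and the rate improves from $\epsilon^{-2}$ to $\tilde O(\epsilon^{-1})$.

**II. Convergence without Bias.** For every $\lambda>0$, under state coverage, we compute an $\epsilon$-optimal policy of the regularised problem (Theorem 2). This removes the dominance condition of Chen and Huang at quasi-polynomial cost for bounded $\kappa$. Where their condition holds, and well beyond it, we obtain a linear rate.

**III. Lower Bounds.** The bias $B$ cannot be improved with subexponentially many deployments (Theorem 3). The threshold on $\lambda$ is tight up to constants, and the exponent $\kappa$ is tight up to a logarithm (Theorem 4).

## 2 Preliminaries: Performative RL

### 2.1 Infinite-horizon Discounted Performative MDP

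Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$. A Performative MDP (PeMDP) assigns rewards $r_\pi$ and transitions $P_\pi$ to each stationary policy $\pi$. We write $\pi_s=\pi(\cdot|s)$, and call $\pi$ *positive* if all its entries are positive. Softmax policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ are positive.

**Definition 1 (Soft Performative Value).** For $\lambda\ge0$, let
$$V_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r_\pi(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big],$$
where $\pi$ is played under $P_\pi$. Set $Q_\pi=r_\pi+\gamma P_\pi V_\pi$ and, for positive $\pi$, $A_\pi=Q_\pi-\lambda\log\pi-V_\pi$. The unregularised case is $\lambda=0$.

Let $d_\pi$ be the normalised discounted occupancy of $\pi$ under $P_\pi$. It satisfies $d_\pi(s,a)=d_\pi(s)\pi(a|s)$ and
$$d_\pi(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}d_\pi(s,a)P_\pi(s'|s,a).\tag{1}$$

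**Definition 2 (Performative Optimality).** Let $J(\pi)=(1-\gamma)V_\pi(\rho)$, and let $\pi^\star$ maximise $J$. We write $d^\star=d_{\pi^\star}$, $\Delta(\pi)=J(\pi^\star)-J(\pi)$ and $\mathrm{SubOpt}(\pi)=\Delta(\pi)/(1-\gamma)$.

**Feedback.** One *deployment* of $\pi$ reveals $r_\pi$, $P_\pi$ and their first derivatives at $\pi$. These are the quantities from which the exact gradient of PePG is formed.

### 2.2 Smooth PeMDPs

A *direction* is a table $u\in\mathbb R^{\mathcal S\times\mathcal A}$ whose rows sum to zero, and $\partial_u$ is the derivative along it. On directions, $\|\cdot\|$ denotes the entrywise $\ell_p$ norm, with $p\in\{2,\infty\}$.

**Assumption 1 (Bounded Rewards).** $|r_\pi(s,a)|\le R_{\max}$ for all $\pi,s,a$.

**Assumption 2 (Bounded Sensitivity).** The following hold for all $\pi,\pi',s,a$ and all directions $u$.

(a) $|(r_\pi-r_{\pi'})(s,a)|\le L_r\|\pi-\pi'\|$ and $\|(P_\pi-P_{\pi'})(\cdot|s,a)\|_1\le L_P\|\pi-\pi'\|$.

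(b) $|(\partial_ur_\pi-\partial_ur_{\pi'})(s,a)|\le R_2\|\pi-\pi'\|\|u\|$ and $\|(\partial_uP_\pi-\partial_uP_{\pi'})(\cdot|s,a)\|_1\le T_2\|\pi-\pi'\|\|u\|$.

The assumptions of Basu et al. imply these with $p=\infty$, and those of Chen and Huang imply them with $p=2$. Part (a) makes $J$ continuous, so $\pi^\star$ exists. To remove the bias we also use the following condition, which is implied by Assumption 3 of Chen and Huang.

**Assumption 3 (State Coverage).** $d_\pi(s)\ge D>0$ for all $\pi$ and $s$.

If $\rho$ has full support, it holds with $D=(1-\gamma)\min_s\rho(s)$. Necessarily $D\le1/|\mathcal S|$.

Our bounds use the constants
$$H=\frac{R_{\max}+\frac\lambda2\log|\mathcal A|}{1-\gamma},\qquad \ell=L_r+\gamma HL_P,\qquad \beta=R_2+\gamma HT_2,$$
$$B=\frac{\ell}{1-\gamma},\qquad \kappa=\frac{2\beta}{\lambda D}+\frac{72\,\ell^2}{(1-\gamma)\lambda^2D^2}\quad(\lambda>0).$$
All values $V_\pi(s)$ and $Q_\pi(s,a)$ lie in one interval of length $2H$. Also $(1-\gamma)H\ge\frac\lambda2\log|\mathcal A|\ge\lambda/3$. Throughout, $0<\epsilon\le H$.

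## 3 Natural Policy Gradient in Performative RL

### 3.1 Impact of Policy Updates on PeMDPs

For a positive policy $\pi$ and any policy $\pi'$, define
$$K(\pi',\pi)=\sum_sd_{\pi'}(s)\,\mathrm{KL}(\pi'_s\|\pi_s),\qquad q_{\pi',\pi}=r_{\pi'}-r_\pi+\gamma(P_{\pi'}-P_\pi)V_\pi .$$

**Lemma 1 (Performance Difference with Fixed Weights).** *Under Assumptions 1 and 2(a), $|q_{\pi',\pi}(s,a)|\le\ell\|\pi'-\pi\|$, and*
$$J(\pi')-J(\pi)=\sum_sd_{\pi'}(s)\langle A_\pi(s,\cdot),\pi'_s-\pi_s\rangle-\lambda K(\pi',\pi)+\sum_{s,a}d_{\pi'}(s,a)\,q_{\pi',\pi}(s,a).$$

This is a variant of Lemma 1 of Basu et al. The version that they use weights states by the occupancy of $\pi^\star$ in the *current* environment, which changes with each iterate. With $\pi'=\pi^\star$, our weights are the fixed vector $d^\star$. A potential can then be telescoped without a change of measure.

### 3.2 Algorithm: Performative Natural Policy Gradient (PeNPG)

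For positive $\pi$, let $\dot q_\pi[u]=\partial_ur_\pi+\gamma(\partial_uP_\pi)V_\pi$. Let $g_\pi$ be the direction that satisfies
$$\langle g_\pi,u\rangle=\sum_{s,a}d_\pi(s,a)\,\dot q_\pi[u](s,a)\quad\text{for all directions }u.$$
The *performative natural gradient* and its *ascent step* are
$$G_\pi(s,a)=A_\pi(s,a)+\frac{g_\pi(s,a)}{d_\pi(s)},\qquad\theta\leftarrow\theta+\eta\,G_{\pi_\theta}.\tag{2}$$
We use three variants, each started from $\theta_0=0$.

**Algorithm 1 (Look-ahead PeNPG).** For $t=0,\dots,T-1$:

1. Set $\vartheta_0=\theta_t$.
2. For $j=0,\dots,m-1$, deploy $\pi_{\vartheta_j}$ and set $\vartheta_{j+1}=(\theta_t+\eta Q_{\pi_{\vartheta_j}})/(1+\eta\lambda)$.
3. Set $\theta_{t+1}=\vartheta_m$.

This variant uses only $Q$-values, and no derivative of the environment.

**Algorithm 2 (PeNPG).** Repeat the ascent step (2).

**Algorithm 3 (Branching PeNPG).** Set $M=15\kappa^2H/D$, $\eta=D/(2\kappa M)$, $\sigma=2\log|\mathcal A|$ and $\mathcal L=\{\theta_0\}$. While $\sigma>(1-\gamma)\epsilon/M$:

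1. Call a *jump* the addition of $\pm\alpha$ to one entry of $\theta$, where $\alpha\in\{2^i:i\in\mathbb Z\}\cap[\sqrt{\sigma/\kappa},\,4\sqrt{\sigma/D}]$.
2. Replace $\mathcal L$ by all parameters reachable from $\mathcal L$ with at most $\lceil3/(\eta\lambda)\rceil$ ascent steps and at most $\lceil\kappa\rceil$ jumps, in any order.
3. Halve $\sigma$.

Return the policy in $\mathcal L$ with the largest value.

## 4 Convergence Analysis of PeNPG

### 4.1 Convergence without Coverage

**Theorem 1 (Convergence with the Optimal Bias).** *Let $\lambda\ge0$, and let Assumptions 1 and 2(a) hold with $p=\infty$. Run Algorithm 1 with*
$$\eta=\frac{1-\gamma}{2(\ell+5H)},\qquad T=\Big\lceil\frac{4(\ell+5H)\log|\mathcal A|}{(1-\gamma)^2\epsilon}\Big\rceil,\qquad m=\Big\lceil\log_2\frac{16H}{(1-\gamma)\epsilon}\Big\rceil.$$
*Then $\frac1T\sum_{t=1}^T\mathrm{SubOpt}(\pi_{\theta_t})\le\epsilon+B$. In particular, the best iterate satisfies the same bound.*

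**Implications.** *1. Bias.* For $\lambda=0$, the proof of Basu et al. gives the bias $\sqrt2(1+\mathsf{Cov})(L_r+L_PR_{\max})/(1-\gamma)^2$. Theorem 1 removes $\mathsf{Cov}$ and saves a horizon factor on $L_r$. Solving the MDP induced by one fixed policy would give $2B$ by the classical simulation lemma. Theorem 3 shows that the correct constant is the $1$ obtained here.

*2. Efficiency.* The claim is trivial if $B\ge2H$. Otherwise, for $R_{\max}=1$ and $\lambda\log|\mathcal A|\le1$, the number of deployments is $\tilde O(\log|\mathcal A|/((1-\gamma)^3\epsilon))$. It does not depend on $|\mathcal S|$, and smoothness is not needed.

### 4.2 Convergence without Bias

In this subsection $\lambda>0$ and Assumptions 1–3 hold. The analysis has three steps.

**Step 1: A Two-sided Expansion.** Let $W(\pi',\pi)$ be the norm $\|\cdot\|$ of the table $\sqrt{d_{\pi'}(s)}\,(\pi'(a|s)-\pi(a|s))$.

**Lemma 2 (Performative Expansion).** *Let $\pi$ be positive and $\pi'$ arbitrary. With $K=K(\pi',\pi)$ and $W=W(\pi',\pi)$, we have $W^2\le K$ and*
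$$\Big|J(\pi')-J(\pi)-\sum_sd_{\pi'}(s)\langle G_\pi(s,\cdot),\pi'_s-\pi_s\rangle+\lambda K\Big|\le\frac\lambda4\big(K+\kappa W^2\big).$$

The right side is of second order in $\pi'-\pi$. Hence $\partial_uJ(\pi)=\sum_sd_\pi(s)\langle G_\pi(s,\cdot),u_s\rangle$, which identifies $G_\pi$ as the natural gradient.

**Step 2: Progress of One Ascent Step.** Let $C$ be any upper bound on $\sup_{\pi,s}d^\star(s)/d_\pi(s)$. Then $C\ge1$, and $C=1/D$ is always valid. Define the potential
$$\Phi(\pi)=K(\pi^\star,\pi)+\eta C\Delta(\pi).$$

**Lemma 3 (One-step Progress).** *Let $\eta\lambda(5+\kappa)\le4$, and let $\pi^+$ be obtained from a positive $\pi$ by step (2).*

*(a) $\eta\,(J(\pi^+)-J(\pi))\ge\sum_sd_{\pi^+}(s)\,\mathrm{KL}(\pi_s\|\pi^+_s)$.*

*(b) If $\kappa W(\pi^\star,\pi)^2\le K(\pi^\star,\pi)$, then $\Phi(\pi^+)\le\Phi(\pi)-\eta\Delta(\pi)-\frac{\eta\lambda}2K(\pi^\star,\pi)$.*

**Step 3: Jumping When Ascent Stalls.** The hypothesis of Lemma 3(b) always holds if $\kappa\le1$. If it fails and $p=\infty$, then a *single entry* of $\pi^\star-\pi$ accounts for a $1/\kappa$ fraction of $K(\pi^\star,\pi)$. A jump on that entry contracts $K$. Algorithm 3 does not know the entry, so it tries all of them. The next lemma lets us pass from $K$ to $\Phi$.

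**Lemma 4 (Divergence Controls Suboptimality).** *If $p=\infty$ and $\kappa\ge1$, then $\Delta(\pi)\le M\,K(\pi^\star,\pi)$ for all positive $\pi$, where $M=15\kappa^2H/D$.*

**Theorem 2 (Convergence to Performative Optimality).** *Let $\lambda>0$, and let Assumptions 1–3 hold.*

*(a) If $p\in\{2,\infty\}$ and $\kappa\le1$, then Algorithm 2 with $\eta=1/(2\lambda)$ satisfies*
$$\mathrm{SubOpt}(\pi_{\theta_T})\le6H\,e^{-T/(4C)}.$$

*(b) If $p=\infty$ and $\kappa\ge1$, then Algorithm 3 returns a policy with $\mathrm{SubOpt}\le\epsilon$. With $N=3\kappa|\mathcal A|H/(\lambda D)$, the number of deployments is*
$$\Big(\frac{NH}{(1-\gamma)\epsilon}\Big)^{O(\kappa\log N)}.$$

| Algorithm | Regulariser | Bias | Iterations or deployments |
|---|---|---|---|
| PePG (Basu et al.) | $0$ or $\frac{1-\gamma}{1+2\log\lvert\mathcal A\rvert}$ | $O\big(\frac{\mathsf{Cov}(L_r+L_P)}{(1-\gamma)^2}\big)$ | $O\big(\frac{\lvert\mathcal S\rvert\lvert\mathcal A\rvert^2\mathsf{Cov}^2}{(1-\gamma)^3\epsilon^2}\big)$ |
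| 0-FW (Chen and Huang) | at least (4) | $0$ | polynomial, from value estimates |
| Theorem 1 | $\lambda\ge0$ | $B$ | $\tilde O\big(\frac{\log\lvert\mathcal A\rvert}{(1-\gamma)^3\epsilon}\big)$ |
| Theorem 2(a) | (3) suffices | $0$ | $4C\log(6H/\epsilon)$ |
| Theorem 2(b) | $\lambda>0$ | $0$ | $\big(\frac{NH}{(1-\gamma)\epsilon}\big)^{O(\kappa\log N)}$ |

*Table 1: Guarantees for performative optimality, with $R_{\max}=1$ and $\lambda\log|\mathcal A|\le1$. The rows with zero bias assume state coverage.*

**Implications.** *1. Value of $\lambda$.* We have $\kappa\le1$ whenever
$$\lambda\ge\frac1D\max\Big\{4\beta,\ \frac{12\,\ell}{\sqrt{1-\gamma}}\Big\}.\tag{3}$$
Chen and Huang use rewards in $[0,1]$ and constants $\epsilon_r,\epsilon_p,S_r,S_p$. After centring the rewards, these give $R_{\max}=\frac12$, $L_r=\epsilon_r$, $L_P=\sqrt{|\mathcal S|}\epsilon_p$, $R_2=S_r$ and $T_2=|\mathcal S|S_p$. Their dominance condition ($\mu\ge0$ in their Theorem 1) then requires
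$$\lambda\ge\frac{R_2}{D^3}+\frac{12\gamma HT_2}{D^2}+\frac{4\sqrt{|\mathcal A|}\,L_r}{D^3(1-\gamma)}+\frac{12\sqrt{|\mathcal S||\mathcal A|}\,\gamma HL_P}{D^2(1-\gamma)}.\tag{4}$$
For $|\mathcal S|\ge2$, the right side of (4) is at least $1/(2D)\ge|\mathcal S|/2$ times that of (3). On the reward terms, the gain is of order at least $|\mathcal S|^2$.

*2. Gradient Domination.* For $\kappa\le1$, apply Lemma 2 with $\pi'=\pi^\star$ and maximise state by state. This gives $\Delta(\pi)\le C\max_{\pi'}\partial_{\pi'-\pi}J(\pi)$ for every positive $\pi$. The improved threshold therefore applies to any method that finds stationary policies, including zeroth-order ones.

## 5 Lower Bounds

The deployment bounds below hold for all randomised algorithms that know every part of the PeMDP except its response to the policy.

**Theorem 3 (The Bias Is Unavoidable).** *Let $\lambda=0$, $p=\infty$, $L_r\le2R_{\max}$, $L_P\le2$ and $\ell>0$. Let $1/\delta\ge4$ be an integer dividing $n$. Consider an algorithm that makes at most $T$ deployments. There is a PeMDP with $n+3$ states and two actions, satisfying Assumptions 1 and 2 with $R_2=4L_r/\delta$ and $T_2=4L_P/\delta$, on which the following holds. With probability at least $1-(T+1)e^{-2\delta^3n}$, every policy that the algorithm deploys or returns has*
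$$\mathrm{SubOpt}\ge(1-3\delta)\,\frac{B}{1+B/H}.$$

Only one state–action pair responds in this construction, so it also satisfies the summed-norm assumptions of Basu et al. The quantity $B/(1+B/H)$ is always within a factor $3$ of the achievable bias $\min\{B,2H\}$. The factor tends to $1$ as $B/H\to0$.

**Theorem 4 (Tightness of $\kappa$).** *Let $\lambda>0$.*

*(a) Let $k\ge1$ be an integer, $D\le1/(2k)$, $\lambda\le R_{\max}$ and $\epsilon\le\epsilon_0=\lambda D/(20000k)$. There is a family of PeMDPs with $k+1$ states and two actions that satisfies Assumptions 1–3, with $\kappa\le55$ for $p=2$ and $\kappa\le55k$ for $p=\infty$. Reaching $\mathrm{SubOpt}\le\epsilon$ with probability at least $\frac12$ on every member requires at least $\frac12(\epsilon_0/\epsilon)^{k/2}-1$ deployments.*

*(b) Let $\gamma\ge\frac12$, $D\le\frac{1-\gamma}2$ and $R_{\max}\ge\lambda\max\{24,\log\frac1D\}$. There is a three-state PeMDP satisfying Assumptions 1–3 with $\beta=0$ and $\ell=48\lambda D\sqrt{1-\gamma}$, in which a suboptimal positive policy has zero gradient.*

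**Implications.** Part (a) with $k=1$ rules out a linear rate at $\kappa=55$. Together with part (b), it shows that both terms of (3) have the right order. For $p=\infty$, the exponent in Theorem 2(b) is optimal up to the factor $\log N$. For $p=2$, the complexity moves from logarithmic in $1/\epsilon$ at $\kappa=1$ to exponential in $|\mathcal S|$ at $\kappa=55$. So Theorem 2(b) cannot extend to $p=2$.

## 6 Discussions, Limitations, and Future Works

An additive bias is inherent to efficient unregularised performative RL, but its dependence on coverage is not. With regularisation and state coverage, the bias can always be removed, at a cost determined by $\kappa$.

Our results use exact feedback. With sampled trajectories, estimating $Q_\pi$ in Theorem 1 would need exploration or a simulator. Theorem 2 concerns the regularised optimum. Algorithm 3 improves on exhaustive search only when $\kappa\log N$ is small compared with $|\mathcal S||\mathcal A|$. Removing the factor $\log N$ and finding the optimal sample complexities remain open.

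# Appendix

## A Extended Related Works

**Performative Prediction.** Miller et al. (2021) give conditions under which curvature of the loss makes the performative risk convex. Jagadeesan et al. (2022) find global optima by adaptive discretisation, at a cost that can be exponential in the dimension. Anagnostides et al. (2026) study the complexity of stable points.

**Performative RL.** Sahitaj et al. (2025) analyse natural policy gradient for stable equilibria of potential games. Mandal (2026) analyses per-state Hedge, which is close to Algorithm 1 without look-ahead. That work bounds the *stability* gap of a mixture, at rate $T^{-1/2}$ with a floor of order $(1-\gamma)^{-3}$, and also proves a lower bound for that gap.

**Sources of the Techniques.** Natural policy gradient is due to Kakade (2001). The occupancy-weighted KL potential comes from Even-Dar et al. (2009) and Agarwal et al. (2021). For static MDPs, linear rates are due to Cen et al. (2022), Lan (2023) and Xiao (2022), and our $\Phi$ follows the last two. Computing an implicit step by a contraction is due to Nemirovski (2004) and Piliouras et al. (2021). The KL decrease from correcting one large error is the standard multiplicative-weights argument, used for instance by Hardt and Rothblum (2010). Our lower bounds hide a random set as in Feige et al. (2011), or a bump as in Nemirovski and Yudin (1983).

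## B Impact of Policy Updates on PeMDPs

We use Pinsker's inequality, the bound $\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le\mathrm{KL}(x\|y)$, and the identity
$$\langle\log y^+-\log y,\,x\rangle=\mathrm{KL}(x\|y)-\mathrm{KL}(x\|y^+)\tag{5}$$
for distributions $x,y,y^+$ with $y,y^+$ positive. If $v$ sums to zero and the entries of $f$ lie in an interval of length $2H$, then
$$|\langle v,f\rangle|\le H\|v\|_1.\tag{6}$$
Shannon entropy is denoted by $\mathrm{Ent}$.

**Proof of Lemma 1.** The bound on $q_{\pi',\pi}$ follows from Assumption 2(a) and (6). Applying (1) for $\pi'$ gives $J(\pi)=\mathbb E_{d_{\pi'}}[V_\pi-\gamma P_{\pi'}V_\pi]$. Also $J(\pi')=\mathbb E_{d_{\pi'}}[r_{\pi'}-\lambda\log\pi']$. Subtracting,
$$J(\pi')-J(\pi)=\mathbb E_{d_{\pi'}}\big[A_\pi-\lambda\log(\pi'/\pi)+q_{\pi',\pi}\big].$$
The claim follows because $\langle A_\pi(s,\cdot),\pi_s\rangle=0$. ∎

**Proof of Lemma 2.** Write $u=\pi'-\pi$, $d=d_\pi$ and $d'=d_{\pi'}$. Each row $u_s$ sums to zero, so $\|u_s\|_2^2\le\frac12\|u_s\|_1^2\le\mathrm{KL}(\pi'_s\|\pi_s)$. This gives $W^2\le K$ for both values of $p$. Assumption 3 gives $\|u\|\le W/\sqrt D$.

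**Step 1: Change of occupancy.** Let $\hat d$ be the occupancy of playing $\pi$ under $P_{\pi'}$. Let $k_1$ and $k_2$ be the values of $\mathrm{KL}(d'\|\hat d)$ on states and on state–action pairs. They are finite because $\pi$ is positive.

The chain rule gives $k_2=k_1+K$. Both occupancies satisfy (1) with the same $\rho$ and the same kernel. Joint convexity and data processing therefore give $k_1\le\gamma k_2$. Hence
$$k_1\le k_2\le h^2,\qquad\text{where } h=\sqrt{K/(1-\gamma)}.$$

Subtracting the flow equations of $\hat d$ and $d$ gives $\|\hat d-d\|_1\le\gamma\|\hat d-d\|_1+\gamma L_P\|u\|$. This norm is the same on states and on pairs, since both occupancies use $\pi$. Thus $\|\hat d-d\|_1\le\tau\|u\|$ with $\tau=\gamma L_P/(1-\gamma)$, and $|\hat d(s)-d(s)|\le\tau\|u\|/2$ for each $s$. Combining the two comparisons, and using $d(s)\ge D$,
$$\sum_{s,a}|d'(s,a)-d(s,a)|\le\sqrt2h+\frac{\tau W}{\sqrt D},\qquad\big|\sqrt{d'(s)}-\sqrt{d(s)}\big|\le\xi:=h+\frac{\tau W}{2D}.\tag{7}$$
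Since $d(s),d'(s)\ge D$, it follows that
$$\Big|\frac{d'(s)}{d(s)}-1\Big|\le\xi\,\frac{\sqrt{d'(s)}+\sqrt{d(s)}}{d(s)}\le\frac{2\xi\sqrt{d'(s)}}{D}.$$
So the direction $v$ with rows $v_s=(d'(s)/d(s)-1)u_s$ satisfies $\|v\|\le2\xi W/D$.

**Step 2: Decomposition.** Let $E$ be the quantity inside the absolute value in the lemma. By Lemma 1 and the definitions of $g_\pi$ and $G_\pi$,
$$E=\sum_{s,a}d'(s,a)\big(q_{\pi',\pi}-\dot q_\pi[u]\big)(s,a)+\sum_{s,a}(d'-d)(s,a)\,\dot q_\pi[u](s,a)-\langle g_\pi,v\rangle.$$
Assumption 2(b) and (6) bound the first term in absolute value by $\beta\|u\|^2/2$. Assumption 2(a) and (6) give $|\dot q_\pi[u](s,a)|\le\ell\|u\|$ and $|\langle g_\pi,v\rangle|\le\ell\|v\|$. With (7) and $D\le1$, we obtain
$$|E|\le\frac{\beta W^2}{2D}+\frac{(2+\sqrt2)\,\ell hW}{D}+\frac{2\ell\tau W^2}{D^2}.$$

**Step 3: Absorbing the cross term.** We have $\ell\ge\tau(1-\gamma)H\ge\tau\lambda/3$. So the last term is at most $6\ell^2W^2/(\lambda D^2)$. By $ab\le a^2/4+b^2$ and $(2+\sqrt2)^2\le12$, the middle term is at most
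$$\frac{\lambda K}4+\frac{12\,\ell^2W^2}{(1-\gamma)\lambda D^2}.$$
Adding the three terms gives $|E|\le\frac\lambda4(K+\kappa W^2)$. ∎

## C Convergence without Coverage

**Proof of Theorem 1.**

**Step 1: $Q$-values are Lipschitz in $\theta$.** The derivative of a softmax vector $x$ along $v$ has entries $x_a(v_a-\langle x,v\rangle)$. Its $\ell_1$ norm is at most the standard deviation of $v$ under $x$, and so at most $\|v\|_\infty$. The derivative of $\mathrm{Ent}(x)$ is at most $2\|v\|_\infty\log|\mathcal A|$ in absolute value.

Let $\pi=\pi_\theta$, $\pi'=\pi_{\theta'}$ and $\zeta=\|\theta-\theta'\|_\infty$. We have $V_\pi(s)=\langle\pi_s,Q_\pi(s,\cdot)\rangle+\lambda\mathrm{Ent}(\pi_s)$. By (6) and $\lambda\log|\mathcal A|\le2H$,
$$\|V_{\pi'}-V_\pi\|_\infty\le\|Q_{\pi'}-Q_\pi\|_\infty+5H\zeta.$$
Moreover $Q_{\pi'}-Q_\pi=q_{\pi',\pi}+\gamma P_{\pi'}(V_{\pi'}-V_\pi)$. Therefore
$$\|Q_{\pi'}-Q_\pi\|_\infty\le\frac{\ell+5H}{1-\gamma}\,\zeta=\frac{\zeta}{2\eta}.$$

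**Step 2: The inner loop contracts.** Fix $t$, and let $e_j=Q_{\pi_{\vartheta_{j-1}}}-Q_{\pi_{\vartheta_j}}$. For $1\le j<m$ we have $\|\vartheta_{j+1}-\vartheta_j\|_\infty\le\eta\|e_j\|_\infty$. Step 1 then gives $\|e_{j+1}\|_\infty\le\frac12\|e_j\|_\infty$. Since $\|e_1\|_\infty\le2H$,
$$\|e_m\|_\infty\le4H2^{-m}\le(1-\gamma)\epsilon/4.$$
Write $\pi^t=\pi_{\theta_t}$. The last inner update reads $\theta_{t+1}-\theta_t=\eta(Q_{\pi^{t+1}}-\lambda\theta_{t+1}+e_m)$. Hence, up to an additive constant in each row,
$$\log\pi^{t+1}-\log\pi^t=\eta(A_{\pi^{t+1}}+e_m).$$

**Step 3: Telescoping.** Pair this equation with $\pi^\star_s-\pi^{t+1}_s$, apply (5), and drop the term $-\mathrm{KL}(\pi^{t+1}_s\|\pi^t_s)$. With $K_t=K(\pi^\star,\pi^t)$, this gives
$$\sum_sd^\star(s)\langle A_{\pi^{t+1}}(s,\cdot),\pi^\star_s-\pi^{t+1}_s\rangle\le\frac{K_t-K_{t+1}}\eta+\frac{(1-\gamma)\epsilon}2.$$
By Lemma 1 and $\|\pi^\star-\pi^{t+1}\|_\infty\le1$, the left side is at least $\Delta(\pi^{t+1})-\ell$. Average over $t$ and use $K_0\le\log|\mathcal A|$:
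$$\frac1T\sum_{t=1}^T\mathrm{SubOpt}(\pi^t)\le B+\frac{\log|\mathcal A|}{(1-\gamma)\eta T}+\frac\epsilon2\le B+\epsilon.\qquad∎$$

## D Convergence without Bias

**Proof of Lemma 3.** Up to an additive constant in each row, $\eta G_\pi=\log\pi^+-\log\pi$.

*Part (a).* By (5),
$$\eta\langle G_\pi(s,\cdot),\pi^+_s-\pi_s\rangle=\mathrm{KL}(\pi_s^+\|\pi_s)+\mathrm{KL}(\pi_s\|\pi_s^+).$$
Lemma 2 with $\pi'=\pi^+$ and $W^2\le K$ now gives
$$\eta\,(J(\pi^+)-J(\pi))\ge\sum_sd_{\pi^+}(s)\mathrm{KL}(\pi_s\|\pi_s^+)+\Big(1-\frac{\eta\lambda(5+\kappa)}4\Big)K(\pi^+,\pi).$$
The last term is non-negative.

*Part (b).* Write $K=K(\pi^\star,\pi)$ and $X=\sum_sd^\star(s)\langle G_\pi(s,\cdot),\pi^\star_s-\pi_s\rangle$. Lemma 2 and the hypothesis give $X\ge\Delta(\pi)+\lambda K/2$. By (5),
$$K(\pi^\star,\pi^+)=K-\eta X+\sum_sd^\star(s)\mathrm{KL}(\pi_s\|\pi_s^+).$$
By part (a), the last sum is at most $\eta C(\Delta(\pi)-\Delta(\pi^+))$. Rearranging proves the claim. ∎

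**Proof of Theorem 2(a).** Since $\kappa\le1$ and $W^2\le K$, Lemma 3(b) applies at every iterate. With $\eta\lambda=\frac12$ and $C\ge1$, it gives $\Phi(\pi^+)\le(1-\frac1{4C})\Phi(\pi)$. Therefore
$$\Delta(\pi_{\theta_T})\le\frac{\Phi(\pi_{\theta_T})}{\eta C}\le e^{-T/(4C)}\big(2\lambda\log|\mathcal A|+\Delta(\pi_{\theta_0})\big)\le6(1-\gamma)He^{-T/(4C)}.\qquad∎$$

**Proof of Lemma 4.**

**Step 1: $\pi^\star$ is positive and stationary.** We have
$$J(\pi)=\sum_sd_\pi(s)\big[\langle\pi_s,r_\pi(s,\cdot)\rangle+\lambda\mathrm{Ent}(\pi_s)\big].$$
By Assumption 2(a) and (1), both $r_\pi$ and $d_\pi$ are Lipschitz in $\pi$. Suppose that $\pi^\star$ has a zero entry. Mixing in the uniform policy with weight $t$ then changes $J$ by at least $\frac{\lambda D}{|\mathcal A|}t\log\frac1t-O(t)$. This is positive for small $t$, a contradiction.

So $\pi^\star$ is positive. Apply Lemma 3(a) at $\pi^\star$ with a small step size. Optimality forces $\pi^+=\pi^\star$, so each row of $G_{\pi^\star}$ is constant.

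**Step 2: A lower bound on $\pi^\star$.** Assumption 2(a) gives $|g_{\pi^\star}(s,a)-g_{\pi^\star}(s,a')|\le\ell$. By Step 1,
$$\lambda\log\frac{\pi^\star(a'|s)}{\pi^\star(a|s)}\le2H+\frac\ell D.$$
Let $Y=1/\min_{s,a}\pi^\star(a|s)$ and $c=1+\log Y$. Each row has an entry of at least $1/|\mathcal A|$, so
$$c\le1+\log|\mathcal A|+\frac{2H}\lambda+\frac\ell{\lambda D}\le\frac{10\kappa H}\lambda.$$
Here we used $1\le3H/\lambda$, $\log|\mathcal A|\le2H/\lambda$ and $\ell/(\lambda D)\le\sqrt\kappa\le\kappa$.

**Step 3: Reversing the divergence.** For $0<x\le Y$,
$$x\log x-x+1\le c\,(x-1-\log x).$$
Indeed, the right side minus the left vanishes at $1$ and has derivative $c(1-1/x)-\log x$. This derivative is non-positive on $(0,1]$, and it is at least $(x-1-\log x)/x\ge0$ on $[1,Y]$.

Take $x=\pi(a|s)/\pi^\star(a|s)$ and average under $\pi^\star_s$. This gives $\mathrm{KL}(\pi_s\|\pi^\star_s)\le c\,\mathrm{KL}(\pi^\star_s\|\pi_s)$, and hence $K(\pi,\pi^\star)\le(c/D)K(\pi^\star,\pi)$. Finally, Lemma 2 expanded at $\pi^\star$ gives
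$$\Delta(\pi)\le\frac{\lambda(5+\kappa)}4K(\pi,\pi^\star)\le\frac{3\lambda\kappa}2\cdot\frac{10\kappa H}{\lambda D}\,K(\pi^\star,\pi)=M\,K(\pi^\star,\pi).\qquad∎$$

**Proof of Theorem 2(b).** Take $C=1/D$. Since $\eta\lambda=\lambda D^2/(30\kappa^3H)\le1/(10\kappa)$, Lemma 3 applies. For the current policy $\pi$, write $K=K(\pi^\star,\pi)$ and $W=W(\pi^\star,\pi)$. Lemma 4 gives
$$K\le\Phi(\pi)\le\Big(1+\frac1{2\kappa}\Big)K\le\frac32K.\tag{8}$$
We show by induction that $\mathcal L$ always contains a policy with $\Phi\le\sigma$. This holds initially by (8). In Steps 1 and 2, suppose that $\sigma/2<\Phi(\pi)\le\sigma$.

**Step 1: Ascent.** If $\kappa W^2\le K$, then Lemma 3(b) and (8) show that an ascent step multiplies $\Phi$ by at most $1-\eta\lambda/3$.

**Step 2: Jump.** Otherwise $W^2>K/\kappa$. Since $p=\infty$, there is a pair $(s,a)$ with $W^2=d^\star(s)\omega^2$, where $\omega=\pi^\star(a|s)-\pi(a|s)$. By (8) and $W^2\le K$,
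$$\frac\sigma{3\kappa}<\omega^2\le\frac\sigma D.$$
So some allowed jump adds $t\omega$ to $\theta_{s,a}$, with $t\in[2,4]$. By Hoeffding's lemma, it changes $\mathrm{KL}(\pi^\star_s\|\pi_s)$ by
$$-t\omega\,\pi^\star(a|s)+\log\big(1-\pi(a|s)+\pi(a|s)e^{t\omega}\big)\le-t\omega^2+\frac{t^2\omega^2}8\le-\frac32\omega^2.$$
The other rows do not change, so $K$ drops by at least $\frac32W^2\ge\frac{3K}{2\kappa}$. By (8), the new potential is at most
$$\Big(1+\frac1{2\kappa}\Big)\Big(1-\frac3{2\kappa}\Big)K\le\Big(1-\frac1\kappa\Big)\Phi(\pi).$$

**Step 3: Correctness.** Apply Steps 1 and 2 repeatedly until $\Phi\le\sigma/2$. Either $n_1=\lceil3/(\eta\lambda)\rceil$ such ascent steps or $n_2=\lceil\kappa\rceil$ such jumps reduce $\Phi$ by a factor of at least $e$. So the sequence ends within both budgets, and Algorithm 3 enumerates it. This completes the induction. At termination, some policy in $\mathcal L$ has $\Delta\le M\sigma\le(1-\gamma)\epsilon$.

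**Step 4: Counting.** Each of $\kappa$, $|\mathcal A|$, $|\mathcal S|$, $1/D$ and $H/\lambda$ is at most $N$, and $N\ge2$. Hence $n_1$ and the number $b$ of allowed jumps are both $N^{O(1)}$.

A sequence consists of at most $n_2+1$ runs of ascent steps, each followed by at most one jump. So one pass of the loop multiplies $|\mathcal L|$ by at most $((n_1+1)(b+1))^{n_2+1}=N^{O(\kappa)}$. There are $O\big(\log\frac{NH}{(1-\gamma)\epsilon}\big)$ passes. Every deployed parameter belongs to the final list, which gives the stated bound. ∎

## E Proofs of the Lower Bounds

**Proof of Theorem 3.** The states are $1,\dots,n,o,\oplus,\ominus$, and the actions are $1$ and $2$. Here $H=R_{\max}/(1-\gamma)$.

**Step 1: The hidden response.** Let $x_i=\pi(1|i)$, and let $Z\subset\{1,\dots,n\}$ have size $\delta n$. Write $\bar x$ for the average of all $x_i$, and $\bar x_Z$ for their average over $Z$. Define
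$$\phi(t)=\int_0^t\min\{1,(v/\delta-1)_+\}\,dv,\qquad y=1-\bar x+\phi(\bar x-\bar x_Z).$$
Since $0\le\phi(t)\le t_+$, we have $y\in[0,1]$. The gradient of $y$ is a convex combination of $-\nabla\bar x$ and $-\nabla\bar x_Z$, so $\|\nabla y\|_1\le1$. Since $\phi'$ is $(1/\delta)$-Lipschitz, $\|\nabla y(x)-\nabla y(x')\|_1\le\frac4\delta\|x-x'\|_\infty$.

**Step 2: The PeMDP.**

- The states $\oplus$ and $\ominus$ are absorbing, with rewards $R_{\max}$ and $-R_{\max}$.
- At every other state, action $2$ pays $-R_{\max}$ and leads to $\ominus$.
- At state $i$, action $1$ pays $R_{\max}$ and leads to $\oplus$.
- At $o$, action $1$ pays $L_r(y-\frac12)$. It leads to $\oplus$ with probability $L_Py/2$, to $\ominus$ with probability $L_P(1-y)/2$, and back to $o$ otherwise.

By Step 1, Assumptions 1 and 2 hold with the stated constants.

State $i$ has value $2H(x_i-\frac12)$. At $o$, action $2$ has the smallest possible value $-H$, and $y$ does not depend on $\pi_o$. Hence
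$$V_\pi(o)\le B_1\big(y-\tfrac12\big),\qquad B_1=\frac{\ell}{1-\gamma+\gamma L_P/2},$$
with equality if $\pi(1|o)=1$.

Let $w=B_1/(B_1+2H)$. Put initial mass $w/n$ on each state $i$ and $1-w$ on $o$. With $B_2=2Hw=(1-w)B_1$, the terms linear in $\bar x$ cancel, and
$$V_\pi(\rho)\le B_2\,\phi(\bar x-\bar x_Z),$$
again with equality if $\pi(1|o)=1$. Taking $x=0$ on $Z$ and $x=1$ elsewhere yields the value $B_2\phi(1-\delta)=B_2(1-\frac52\delta)$. Since $\ell\ge\gamma HL_P$,
$$\frac1{B_2}=\frac1B+\frac{\gamma L_P}{2\ell}+\frac1{2H}\le\frac1B+\frac1H.$$

**Step 3: Indistinguishability.** Call a policy *blind* if $\bar x-\bar x_Z\le\delta$. A blind policy has value at most $0$, so it has the claimed suboptimality. Its feedback, including derivatives, equals that of the null PeMDP in which $\phi\equiv0$.

Fix the random seed of the algorithm and run it on the null PeMDP. It deploys or returns at most $T+1$ policies, none of which depends on $Z$. Now draw $Z$ uniformly. By Hoeffding's inequality for sampling without replacement, each of these policies fails to be blind with probability at most $e^{-2\delta^3n}$. If all are blind, the run on the true PeMDP is identical. Averaging over the seed and then fixing a suitable $Z$ proves the theorem. ∎

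**Proof of Theorem 4(a).**

**Step 1: The PeMDP.** The states $1,\dots,k,o$ are all absorbing, with $\rho(i)=D$ and $\rho(o)=1-kD\ge\frac12$. So Assumption 3 holds. Let $x_i=\pi(1|i)-\frac12$, and set
$$w=\frac1{100}\sqrt{\frac{1-\gamma}k},\qquad\varrho=\sqrt{\frac{2(1-\gamma)\epsilon}{\lambda D}}.$$
Then $w^2/\varrho^2=\epsilon_0/\epsilon\ge1$.

Let $\varphi(t)=\log2-\mathrm{Ent}(\frac12+t,\frac12-t)$. Let $\varphi_w$ agree with $\varphi$ on $[-w,w]$ and continue along the tangent lines outside. Since $\varphi''(t)=1/(\frac14-t^2)$, we have $0\le\varphi_w\le\varphi$ and $|\varphi_w'|\le5w$, and $\varphi_w'$ is $5$-Lipschitz.

Let $\psi(v)=(\varrho^2-\|v\|_2^2)_+^2/\varrho^2$. Its gradient is $-4v(1-\|v\|_2^2/\varrho^2)_+$, which has Euclidean norm at most $4\varrho$ and is $8$-Lipschitz. For $z\in[-w,w]^k$, define
$$f_z(x)=\lambda D\Big(\sum_{i=1}^k\varphi_w(x_i)+\psi(x-z)\Big)\in[0,\lambda/2].$$
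Both actions at $o$ pay $f_z(x)/(1-kD)$, and all other rewards are zero.

**Step 2: The constants.** We have $L_P=T_2=0$. For $p=2$ we may take $R_2=26\lambda D$ and $L_r=18\lambda Dw\sqrt k$. This gives $\kappa=52+72(0.18)^2\le55$. For $p=\infty$, we multiply $R_2$ by $k$ and $L_r$ by $\sqrt k$, which gives $\kappa\le55k$.

**Step 3: Hiding the optimum.** The response cancels the entropy on $[-w,w]^k$, so
$$J(\pi)\le\lambda\log2+\lambda D\,\psi(x-z),$$
with equality if $x\in[-w,w]^k$ and $\pi_o$ is uniform. A policy with $\|x-z\|_2\ge\varrho$ therefore has $\mathrm{SubOpt}\ge2\epsilon$. Its feedback equals that of the null PeMDP in which $\psi\equiv0$.

Draw $z$ uniformly from a grid of spacing $2\varrho$ in $[-w,w]^k$ that has at least $(w/\varrho)^k$ points. The open balls of radius $\varrho$ around these points are disjoint. A null run with $T$ deployments and one output meets at most $T+1$ of them. As in the previous proof, the success probability is at most $(T+1)(\epsilon/\epsilon_0)^{k/2}$. ∎

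**Proof of Theorem 4(b).**

**Step 1: The PeMDP.** Take states $0,1,2$ with $\rho=(\frac12,D,\frac12-D)$. States $1$ and $2$ are absorbing, and action $j\in\{1,2\}$ at state $0$ leads to state $j$. Let $x=\pi(1|0)$ and $y=\pi(1|1)-\frac12$. The occupancies are
$$d_0=\tfrac{1-\gamma}2,\qquad d_1(x)=D+\tfrac{\gamma x}2,\qquad d_2(x)=\tfrac12-D+\tfrac{\gamma(1-x)}2.$$
All are at least $D$, because $D\le\frac{1-\gamma}2\le\frac14$.

Let $\ell=48\lambda D\sqrt{1-\gamma}$ and $c=\ell\,d_2(D)/d_1(D)$. Then $\ell/(6D)\le c\le48\lambda$. The two actions pay $b=\lambda\log\frac D{1-D}$ and $0$ at state $0$, and $c/2$ and $-c/2$ at state $1$. Both pay $-\ell y$ at state $2$. So Assumptions 1–3 hold with $L_r=\ell$ and $L_P=R_2=T_2=0$.

**Step 2: A saddle point.** Write $\mathrm{Ent}(t)$ for binary entropy. With the uniform policy at state $2$,
$$J=d_0\big(bx+\lambda\mathrm{Ent}(x)\big)+d_1(x)\big(cy+\lambda\mathrm{Ent}(\tfrac12+y)\big)+d_2(x)\big(\lambda\log2-\ell y\big).$$
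At $(x,y)=(D,0)$, the choices of $b$ and $c$ give $J_x=J_y=0$. The derivative in the policy at state $2$ also vanishes. At this point,
$$J_{xx}J_{yy}=\frac{(1-\gamma)\lambda}{2D(1-D)}\cdot4\lambda d_1(D)\le4(1-\gamma)\lambda^2,\qquad J_{xy}=\frac\gamma2(c+\ell)>2\lambda\sqrt{1-\gamma}.$$
The Hessian in $(x,y)$ is indefinite, so this stationary policy is not optimal. ∎
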